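# Convex penalties cannot always identify sparsity and rank together

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a convex penalty, such as the block norm of Richard, Bach and Vert, can make a least squares estimate both accurate and exactly sparse and low-rank. We consider Gaussian noise of level $\sigma\to0$ and designs that are injective on the low-rank tangent space, including denoising. We construct a matrix of rank three near which no fixed finite convex penalty, under any deterministic tuning, is uniformly consistent while returning the right rank and support with limiting probability above $1/2$.

The penalty may also be redesigned for each $\sigma$. For every integer $p\ge2$, another rank-three example then forces an error of order at least $\sigma^{1/p}$. In that example, a smaller error $\varepsilon\ge\sigma$ costs a violation of the structure of order at least $\sigma(\sigma/\varepsilon)^{p/(p-1)}$. This trade-off survives oracle tuning for errors up to order $\sigma^{3/4}$.

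In denoising, a sum of two convex penalties achieves violation $\sigma^2/\varepsilon$, which matches the limiting exponent. It also identifies both structures at rate $\sigma$ near every matrix of rank at most two. All bounds are worst-case over a small neighbourhood, with constants depending on the matrix.

## 1. Introduction

In network analysis, biclustering and multitask learning, a matrix estimate is useful partly because of its form. Its zeros say which variables do not interact, and its rank says how many factors are at work. Nonsmooth convex penalties produce such estimates. Under suitable conditions the $\ell_1$ norm recovers a support (Zhao & Yu, 2006) and the trace norm recovers a rank (Bach, 2008).

To obtain both effects, one can add the two norms (Richard et al., 2012). Richard, Bach and Vert (2013) objected that the sum is singular wherever either structure is present. They proposed the *block norm*, whose singularities lie where both are present, and proved oracle inequalities with error of order $\sigma$ for both penalties. These inequalities do not say that the estimate is itself sparse and low-rank. It is natural to hope that a finer analysis, or a better penalty, would add this guarantee.

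Known limitations of combined penalties concern the number of measurements (Oymak et al., 2015; Kliesch et al., 2019). A computationally hard convex norm escapes them (Richard et al., 2014). Celentano & Montanari (2022) bound the squared error of convex penalties in high-dimensional regression. On identification, Vaiter et al. (2018) give a nearly necessary and sufficient condition for a given partly smooth penalty at a given signal. Leeb & Pötscher (2008) show that support recovery inflates worst-case risk, an effect due to coefficients near zero. The geometry closest to ours is in Evans (2020), who shows that tangent models are hard to tell apart and cannot be made simultaneously convex. Our tangent pieces belong to one model, and the estimator is not asked to tell them apart.

We show that the hoped-for guarantee is false for every finite convex penalty, even when all nonzero entries and singular values stay away from zero. Section 2 constructs rank-three matrices near which the two structures intersect in prescribed tangent sheets. Section 3 gives lower bounds for fixed penalties, for penalties that depend on the noise level, and for data-driven tuning. Section 4 shows that adding two penalties nearly attains the resulting trade-off, and that rank three is the first rank at which identification can fail. Proofs are in the Appendix.

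We write $\|X\|_F$, $\|X\|_*$, $\|X\|_{op}$ and $\|X\|_0$ for the Frobenius, trace and operator norms and the number of nonzero entries of $X\in\mathbb R^{n\times m}$. Its singular values are $\sigma_i(X)$. The space $\mathbf{span}(X)=\{AX+XB\}$ is tangent at $X$ to the matrices of the same rank. A *penalty* is any convex function $R:\mathbb R^{n\times m}\to[0,\infty)$. The letter $C$ denotes constants that may change from line to line.

## 2. Does the estimate land on the intersection?

### 2.1. Measuring the miss: the defect

We observe $y=\omega(X^\star)+\sigma\xi$, where the design $\omega:\mathbb R^{n\times m}\to\mathbb R^d$ is linear and $\xi$ is standard Gaussian. For $\lambda>0$, the estimate is a measurable choice of

$$\widehat X\in\arg\min_X\ \tfrac12\|\omega(X)-y\|_2^2+\lambda R(X).\tag{1}$$

Fix a matrix $X_0$ of rank $r$ with $s$ nonzero entries, and a radius $\rho>0$. The signals range over

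$$\mathcal Z=\{X:\ X\text{ has the rank and support of }X_0,\ \|X-X_0\|_F\le\rho\}.$$

**Definition 1.** *The* defect *$\delta(X)$ is the sum of the singular values of $X$ beyond the $r$ largest, plus the sum of the absolute values of its entries beyond the $s$ largest. The* success probability *is*

$$\mathsf P(\varepsilon,\eta)=\inf_{X^\star\in\mathcal Z}\mathbb P\Big[\|\widehat X-X^\star\|_F\le\varepsilon\ \text{ and }\ \delta(\widehat X)\le\eta\Big].$$

Nonexistence of a minimizer counts as a failure. Near $X_0$, the defect vanishes exactly when both the rank and the support are right.

**Assumption 1.** *The design $\omega$ is injective on $\mathbf{span}(X_0)$.*

This holds in denoising, where $\omega=id$, and for almost every design with $d\ge r(n+m)$.

Without convexity the task is easy. In denoising with noise matrix $W$, a nearest point to the observation in $\{\delta=0\}$ has an error $H$ of rank at most $2r$ with $\|H\|_F^2\le2\langle W,H\rangle$. Hence $\|H\|_F\le2\sqrt{2r}\|W\|_{op}$, with zero defect.

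### 2.2. Singular intersections in rank three

The matrices of a given rank form a smooth manifold, and so do those of a given support. Their intersection can be very singular.

**Proposition 1.** *Let $P\neq0$ be a polynomial in two variables with integer coefficients and $P(0,0)=0$. There is an integer $k$ such that, for all $n,m\ge k$, there exist*

- *a rank-three matrix $X_0\in\mathbb R^{n\times m}$ supported in a $k\times k$ block,*
- *a smooth manifold $\mathcal N\ni X_0$ of rank-three matrices,*
- *smooth functions $a,b$ on $\mathcal N$, vanishing at $X_0$, with independent differentials,*

*with the following properties near $X_0$.*

*(i) The matrices with the rank and support of $X_0$ are the points of $\mathcal N$ where $P(a,b)=0$.*

*(ii) For every $X$ there is $\widetilde X\in\mathcal N$ with $\|X-\widetilde X\|_F+|P(a(\widetilde X),b(\widetilde X))|\le C\delta(X)$.*

This is a version of the universality theorem of Mnëv (1988), in the form developed by Lafforgue (2003) and Lee & Vakil (2013). The idea is theirs and rests on von Staudt's ruler constructions. We include a proof because we need the error bound (ii).

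We use the two polynomials

$$P_\infty=(b^2-a^4)\big(b^2-(a^2+a^4)^2\big),\qquad P_p=b^2-a^{2p}\quad(p\ge2).$$

Their zero sets consist of four and two tangent sheets respectively.

### 2.3. Why tangency matters

The following picture guides the proofs. The fitted value in (1) is a 1-Lipschitz function of the data. Noise can bring signals on two nearby sheets closer together. To send both back to their sheets, the estimator must slide them to a place where the gap is narrower. For tangent sheets this requires a long slide towards the point of tangency.

A fixed penalty faces a second constraint. If it works as $\sigma\to0$, then projecting onto a sheet cannot increase it. With four sheets, this forbids the slide.

## 3. Lower bounds for convex penalized estimation

Throughout this section, $\omega$ is any fixed design satisfying Assumption 1 and $\rho>0$ is arbitrary.

### 3.1. A fixed penalty

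**Proposition 2.** *Let $X_0$ be the matrix associated with $P_\infty$, and let $R$ be any penalty. For all deterministic sequences $\sigma_i\to0$, $\varepsilon_i\to0$ and $\lambda_i>0$, the estimator (1) with noise level $\sigma_i$ and parameter $\lambda_i$ satisfies*

$$\limsup_{i\to\infty}\ \mathsf P(\varepsilon_i,0)\le\tfrac12 .$$

No rate is imposed on $\varepsilon_i$. The penalty may be designed with full knowledge of $X_0$ and $\omega$, and it need not be computable.

### 3.2. Penalties that depend on the noise level

The block norm has a mixing parameter, which could vary with $\sigma$. The next result allows the entire penalty to vary. It also covers estimates that are only approximately structured.

**Proposition 3.** *Let $X_0$ be associated with $P_p$, and let $\alpha>0$. There is $c>0$ such that, whenever $0<\sigma\le\varepsilon\le c\,\sigma^{1/p}$, every penalty and every deterministic $\lambda>0$ satisfy*

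$$\mathsf P\Big(\varepsilon,\ c\,\sigma\,(\sigma/\varepsilon)^{p/(p-1)}\Big)\le\tfrac12+\alpha .\tag{2}$$

In particular, exact identification forces an error of order at least $\sigma^{1/p}$. Since $p$ is arbitrary, no polynomial rate holds for all rank-three matrices.

### 3.3. Data-driven tuning

**Proposition 4.** *In the setting of Proposition 3, if $\sigma\le\varepsilon\le c\,\sigma^{3/4}$, then (2) holds even when $\lambda$ is a measurable function of $y$ and $X^\star$.*

This covers cross-validation of $\lambda$, and an oracle that inspects the whole regularization path. Taking $p=2$ and $\varepsilon=A\sigma$ gives the following.

**Corollary 1 (Parametric rate).** *Let $X_0$ be associated with $P_2$. For all $A\ge1$ and $\alpha>0$ there is $c>0$ such that, for all small $\sigma$, every penalty and every rule for choosing $\lambda$ satisfy $\mathsf P(A\sigma,c\sigma)\le\frac12+\alpha$.*

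At the rate of the oracle inequalities of Richard et al. (2013), the spurious entries or singular values can therefore be of the same order as the noise. This applies to the block norm, to the sum of norms, and to any other penalty.

## 4. What a sum of penalties achieves

For $\mu>0$, let $\phi$ be the reverse Huber function (Owen, 2007). It equals $\mu|x|$ for $|x|\le\mu$ and $(x^2+\mu^2)/2$ otherwise. Set

$$R_\mu(X)=\sum_{i,j}\phi(X_{ij})+\sum_i\phi(\sigma_i(X)).$$

The second sum is convex because $\phi$ is even and convex (Lewis, 1995).

**Proposition 5.** *Consider denoising with observation $X^\star+W$ and penalty $R_\mu$. Suppose that $X^\star$ has rank $r$ and $s$ nonzero entries, and that its nonzero entries and singular values are at least $4\mu$ in absolute value. Put $\theta=\sqrt{2r}\|W\|_{op}$. If $4\theta\le\mu$ and $4\|W\|_{op}/\mu\le\lambda\le1/2$, then*

$$\|\widehat X-X^\star\|_F\le2\lambda\|X^\star\|_F+2\theta,\qquad\delta(\widehat X)\le\frac{2\theta^2}{\lambda\mu}.$$

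*If moreover $\mathrm{dist}_F(\widehat X,\{\delta=0\})\le K\delta(\widehat X)$ and $\lambda\mu>2K(6\theta+\|W\|_F)$ for some $K$, then $\delta(\widehat X)=0$.*

**Corollary 2.** *Consider denoising near any $X_0\ne0$, with $\mu$ and $\rho$ small enough. For every $\alpha>0$ there is $C$ such that $R_\mu$, with deterministic tuning, achieves the following.*

*(i) $\mathsf P(\varepsilon,C\sigma^2/\varepsilon)\ge1-\alpha$ whenever $C\sigma\le\varepsilon\le1/C$.*

*(ii) $\mathsf P(C\sigma,0)\ge1-\alpha$ for all small $\sigma$, provided that $X_0$ is block-diagonal with blocks of rank at most two.*

Part (i) matches Corollary 1 up to constants. It also matches the exponent in (2) as $p\to\infty$. So no convex way of intersecting singularities can guarantee, for all matrices, a defect $\sigma(\sigma/\varepsilon)^{q}$ with $q>1$, while a sum gives $q=1$. Part (ii) covers disjoint bi-cliques and shows that rank three is minimal in Proposition 2.

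## 5. Discussion and perspectives

Placing the singularities of a penalty on the intersection does not ensure that the estimate lands there. Near our examples, convexity is the obstacle.

**Scope.** The examples are engineered, and we make no claim about typical matrices. The lower bounds concern uniformity over a neighbourhood, and do not exclude success at each fixed signal. They apply to the one-step estimator (1), and not to refitting or to penalties built from the data.

**Open questions.** We do not know whether noise-dependent penalties always achieve exact identification at some polynomial rate depending on $X_0$. We also do not claim that the range $\sigma^{3/4}$ in Proposition 4 is optimal.

## Appendix

### Proof of Proposition 1

Represent lines $\ell_i$ and points $p_j$ of the projective plane by vectors in $\mathbb R^3$. The zeros of the matrix $(\langle\ell_i,p_j\rangle)$ are then the incidences. Start with the line at infinity and its points of slopes $0$, $1$ and $\infty$. We represent numbers by *slope points* on this line.

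**Gates.** Take a quadrangle $ABCD$ whose sides $AC,BD,AD,BC$ have slopes $z,z',w,w'$, and whose side $AB$ is vertical.

- If $CD$ is vertical, then $w'=z+z'-w$.
- If $CD$ is horizontal, then $w'=zz'/w$.

Both identities follow by writing out the slopes. Given $w\notin\{z,z'\}$, with all three nonzero in the second case, such a quadrangle exists with no three vertices collinear. For the two cases take respectively

$$(A,B,C,D)=\big((0,0),(0,w-z'),(1,z),(1,w)\big),\qquad\big((0,1),(0,z'/w),(-1/z,0),(-1/w,0)\big).$$

Given the input slope points, we build a gate in the order

$$A;\quad AB,AC,AD;\quad D;\quad DB,DC;\quad B,C;\quad BC;\quad\text{the slope point of }BC.$$

Each object is incident to at most two earlier objects, and these are distinct.

**The program.** Sum gates produce all integers, through $k+1-0$ and $0+0-k$. One product gate then produces any non-integer rational. Each constant is created only once.

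A polynomial $H(a,b)$ vanishing at the origin is carried by the slope $c+H$, where $c$ is its own rational offset. We start with two input points carrying $a$ and $b$. With a new offset $c''$, the gates compute

$$\begin{aligned}c''+(H+H')&=(c+H)+(c'+H')-K,&K&=c+c'-c'',\\ c''-H&=K+0-(c+H),&K&=c+c'',\\ c''+H^2&=(c+H)^2+K-2c\,(c+H),&K&=c^2+c''.\end{aligned}$$

Each slope is squared at most once. Since $2HH'=(H+H')^2-H^2-H'^2$, we eventually reach a slope $c+2^jP$ for some $j$. A last sum gate computes $(c+2^jP)+(c+2^jP)-2c=2^{j+1}P$. For this gate we create no output point.

At $a=b=0$, the nonconstant slopes have values of the form $c$, $c^2$ or $2c^2$. As polynomials in the offsets, these differ from one another and from the constants $K$ and $2c$. Choose generic rational offsets, so that distinct polynomials in this list take distinct non-integer values. Then every gate meets its nondegeneracy conditions, and all slope points are distinct.

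**The matrix.** Draw the configuration for $a=b=0$. Translate the quadrangles generically, so that no vertex of one lies on a side of another. The incidences are then those used in the construction, which we call *regular*, and exactly one more. The extra one says that the last side $BC$ passes through the point of slope $0$.

Let $X_0$ be the resulting matrix, padded with zeros. It has rank three. We first work inside the unpadded block.

Assign each regular incidence to the later of its two objects. Moving an object changes its assigned inner products arbitrarily, because they involve at most two independent vectors. It does not change those assigned to earlier objects. By this triangular structure, the regular entries define a submersion at $X_0$ on the manifold of rank-three matrices. Let $\mathcal N$ be its zero set near $X_0$.

On $\mathcal N$, slopes are cross-ratios with the points $0,1,\infty$. They are therefore smooth and independent of the factorization of the matrix. Define $a$ and $b$ as the input slopes minus their offsets. Running the construction gives a smooth right inverse of $(a,b)$, so their differentials are independent.

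On $\mathcal N$, the extra entry is a nonvanishing smooth multiple of the slope of the last side, hence of $P(a,b)$. Nonzero entries of $X_0$ stay nonzero nearby. This proves (i).

For (ii), restrict $X$ to the block and truncate its singular value decomposition to rank three. This moves $X$ by at most $2\delta(X)$, and leaves all entries outside the support of $X_0$ of size $O(\delta(X))$. By the submersion property, a further move of size $O(\delta(X))$ reaches $\mathcal N$. The extra entry, and hence $P(a,b)$, is still $O(\delta(X))$. ∎

### Common setting for Propositions 2–4

Let $E$ be the range of $\omega$, with Euclidean norm $\|\cdot\|$. Write $x=\omega(X^\star)$ and $z=\omega(\widehat X)$. Replace $y$ by its projection $x+\sigma g$ onto $E$, where $g$ is standard Gaussian in $E$. The function $\bar R(w)=\inf\{R(X):\omega(X)=w\}$ is finite and convex on $E$. Optimality gives

$$\langle y-z,w-z\rangle\le\lambda\big(\bar R(w)-\bar R(z)\big)\qquad\text{for all }w\in E.\tag{3}$$

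For fixed $\lambda$, adding two such inequalities gives $\|z-z'\|\le\|y-y'\|$.

By Assumption 1, $\omega$ embeds $\mathcal N$ into $E$ near $X_0$. We identify $\mathcal N$ with its image and put $x_0=\omega(X_0)$. We complete $a,b$ to a chart centred at $x_0$. Gradients are taken along $\mathcal N$ in the metric of $E$. Every point of $\{P=0\}$ close to $x_0$ is a signal. A *sheet* is a set $S=\{F=0\}\subset\mathcal N$, where $F=b-\varphi(a)$ for a polynomial $\varphi$ with $\varphi(0)=0$.

**Lemma 1.** *Let $\pi$ be the nearest-point projection of $E$ onto $S$. For $w\in\mathcal N$ near $x_0$,*

$$w-\pi(w)=F(w)\,v(w),$$

*where $v$ is smooth and nonvanishing, and $v=\nabla F/\|\nabla F\|^2+O(|F|)$.*

Each proof assumes, for a contradiction, that $\mathsf P(\varepsilon,\eta)>\frac12+\alpha$ at the relevant $\varepsilon,\eta$, with $0<\alpha<\frac12$. Choose $M$ and $\gamma>0$ with

$$\mathbb P[\|g\|>M]\le\alpha/2,\qquad\mathbb P[N(0,1)<\gamma]=(1+\alpha)/2.$$

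A *success* at $x$ is a pair $(g,z)$ arising from an outcome with $\|g\|\le M$, error at most $\varepsilon$ and defect at most $\eta$. Our assumption implies:

$$\text{for every signal and every unit vector }\nu,\text{ some success has }\langle g,\nu\rangle\ge\gamma.\tag{4}$$

**Lemma 2.** *Let $\lambda$ be deterministic, and let $x,x'$ be signals at distance $\Delta$. Any two successes at these signals satisfy $\|z-z'\|\le\Delta+2M\sigma$. If $\Delta\ge2M^2\sigma/\gamma$, some pair satisfies $\|z-z'\|\le\Delta-\gamma\sigma$.*

Below, $C$ depends only on $X_0$, $\omega$ and $\alpha$.

### Proof of Proposition 2

Pass to a subsequence on which $\mathsf P(\varepsilon_i,0)>\frac12+\alpha$, and drop the index $i$. The four sheets $S_1,\dots,S_4$ are defined by

$$F_1=b-a^2-a^4,\quad F_2=b-a^2,\quad F_3=b+a^2,\quad F_4=b+a^2+a^4.$$

Let $\pi_j,v_j$ be given by Lemma 1. Every success at a signal near $x_0$ lies on one of these sheets.

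**Step 1: normal moves do not decrease the penalty.** Let $x\in S_j$ be a signal near $x_0$ with $a(x)\ne0$, and let $\nu$ be a unit normal to $S_j$ at $x$. We show that

$$\bar R(x+u\nu)\ge\bar R(x)\qquad\text{for all }u\ge0.\tag{5}$$

This is a weak form of the irrepresentable condition (see Vaiter et al., 2018).

Take successes at $x$ with $\langle g,\nu\rangle\ge\gamma$. They converge to $x$, so eventually they lie on $S_j$. Hence $|\langle x-z,\nu\rangle|\le C\|x-z\|^2$. If $L$ is a local Lipschitz constant of $\bar R$, then (3) gives $\|x-z\|\le L\lambda+M\sigma$. Also $\|x-z\|\le C\varepsilon$. Thus, eventually,

$$\langle y-z,\nu\rangle\ge\gamma\sigma-C\varepsilon(L\lambda+M\sigma)\ge-CL\varepsilon\lambda .$$

By (3), $\bar R(z+u\nu)-\bar R(z)\ge-CL\varepsilon u$. Passing to the limit proves (5).

**Step 2: the estimate cannot slide.** For $\chi\in\{a,b\}$ and $x,z\in\mathcal N$, define

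$$Q_\chi(x,z)=\langle x-z,\nabla\chi(z)\rangle-\chi(x)+\chi(z).$$

This function and its first derivatives vanish on the diagonal. It is therefore $C\varepsilon$-Lipschitz on the pairs at distance $O(\varepsilon)$.

Fix a success $z_0$ at $x_0$. Replacing $a$ by $-a$ preserves the sheets, so at each noise level we may assume $Q_a(x_0,z_0)\le0$.

Let $x_2(t)$ and $x_3(t)$ have coordinates $(a,b)=(t,t^2)$ and $(t,-t^2)$, with all other coordinates zero. Take $t>0$ small with $t^4\ge\sigma$. Suppose that $z\in S_2$ and $z'\in S_3$ are successes at $x=x_2(t)$ and $x'=x_3(t)$. Suppose also that $h=a(z)$ and $h'=a(z')$ lie in $[t/2,2t]$.

Applying (5) at $\pi_1(z)$ gives $\bar R(\pi_1(z))\le\bar R(z)$. Since $\pi_1(z)-z=h^4v_1(z)$, inequality (3) gives $\langle y-z,v_1(z)\rangle\le0$. By Lemma 1, $v_1(z)$ is a positive multiple of $\nabla b(z)-2h\nabla a(z)+O(t^3)$. Expanding the inner product yields

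$$(t-h)^2+Q_b(x,z)-2h\,Q_a(x,z)\le C(\sigma+\varepsilon t^3).$$

The same argument with $z'$ and $\pi_4$ yields

$$(t-h')^2-Q_b(x',z')-2h'Q_a(x',z')\le C(\sigma+\varepsilon t^3).$$

By Lemma 2, the pairs $(x,z)$ and $(x',z')$ are within $Ct^2$ of each other and within $Ct$ of $(x_0,z_0)$. So the two values of $Q_b$ differ by at most $C\varepsilon t^2$, and both values of $Q_a$ are at most $C\varepsilon t$. Adding the inequalities gives

$$|h-t|+|h'-t|\le Ct\sqrt{\varepsilon+t^2}.\tag{6}$$

**Step 3: continuation.** Put $x_1(t)=\pi_1(x_2(t))$, which is within $Ct^4$ of $x_2(t)$. Fix a small $t_0>0$ and a large $K$, and set $\tau=(K\sigma)^{1/4}$. We claim that, far enough along the sequence, the following holds for all $t\in[\tau,t_0]$:

> For $j=1,2,3$, every success $z$ at $x_j(t)$ lies on $S_j$ and satisfies $|a(z)-t|\le t/4$.

The claim holds at $t_0$ because $\varepsilon\to0$. Suppose it holds at some $t'\in[t,t+\sigma]$. By Lemma 2, the successes at $t$ are within $C\sigma$ of those at $t'$. Their values of $a$ therefore lie in $[t/2,2t]$. In this region, distinct sheets are at distance at least $t^4/C\ge K\sigma/C$. For $K$ large, the successes stay on the same sheets.

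Now (6) gives $|a(z)-t|\le t/8$ for $j=2,3$. A success at $x_1(t)$ is within $Ct^4$ of a success at $x_2(t)$, which gives the required bound for $j=1$. Finitely many such steps prove the claim.

**Step 4: contradiction.** The signals $x_1(\tau)$ and $x_2(\tau)$ are at distance $\Delta=K\sigma\|v_1(x_2(\tau))\|$. For $K$ large, Lemma 2 provides successes $z_1,z_2$ at these signals with $\|z_1-z_2\|\le\Delta-\gamma\sigma$.

On the other hand, $z_1\in S_1$ and $z_2\in S_2$, and (6) gives $a(z_2)/\tau\to1$. Both $z_2$ and $x_2(\tau)$ tend to $x_0$. Hence

$$\|z_1-z_2\|\ge\mathrm{dist}(z_2,S_1)=a(z_2)^4\|v_1(z_2)\|=(1-o(1))\Delta=\Delta-o(\sigma).$$

This is a contradiction. ∎

### Proof of Proposition 3

Let $\kappa>0$ be a small constant, and put

$$c=\kappa^{p+1},\qquad\tau=\kappa(\sigma/\varepsilon)^{1/(p-1)},\qquad\eta=c\,\sigma(\sigma/\varepsilon)^{p/(p-1)}.$$

From $\sigma\le\varepsilon\le c\sigma^{1/p}$ we obtain $\tau\le\kappa$ and

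$$\varepsilon\le\kappa\tau,\qquad\varepsilon\le\kappa^{p+1},\qquad\sigma\le\kappa\tau^p,\qquad\eta=\kappa\sigma\tau^p,\qquad\varepsilon\tau^{p-1}\le\kappa\sigma.\tag{7}$$

The sheets are $S_\pm=\{b=\pm a^p\}$, with $\pi_\pm,v_\pm$ given by Lemma 1. For $t\in[\tau,\kappa]$, let $x_+(t)$ have coordinates $(t,t^p,0,\dots,0)$, and let $x_-(t)=\pi_-(x_+(t))$. These points are at distance $2t^p\|v_-(x_+(t))\|$.

Consider a success $z$ at $x_\pm(t)$. By Proposition 1(ii), it is within $C\eta$ of a point of $\mathcal N$ at which $|b^2-a^{2p}|\le C\eta$. At that point $|a-t|\le C(\varepsilon+t^p)\le C\kappa t$. It follows that

$$\big||b|-a^p\big|\le C\eta/t^p\le C\kappa\sigma.$$

So $z$ is within $C\kappa\sigma$ of a point $\bar z\in S_+\cup S_-$ with $a(\bar z)\in[t/2,2t]$. In this region the two sheets are at distance at least $t^p/C\ge\sigma/(C\kappa)$. The sheet of $\bar z$ is thus well defined.

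At $t=\kappa$ we have $\varepsilon\le\kappa t^p$, so $\bar z$ lies on the sheet of the signal. Decrease $t$ in steps of size at most $\sigma$. By Lemma 2, successes move by at most $C\sigma$ at each step, so they cannot change sheets. Hence $\bar z$ still lies on the sheet of the signal at $t=\tau$.

Let $\Delta=\|x_+(\tau)-x_-(\tau)\|$, and let $z_\pm$ be any successes at these signals. On $S_+$, the distance to $S_-$ is $2|a|^p\|v_-\|$. This function is $C\tau^{p-1}$-Lipschitz where $|a|\le2\tau$. By (7),

$$\|z_+-z_-\|\ge\mathrm{dist}(\bar z_+,S_-)-C\kappa\sigma\ge\Delta-C\varepsilon\tau^{p-1}-C\kappa\sigma\ge\Delta-C\kappa\sigma .$$

Since $\Delta\ge\sigma/(C\kappa)$, this contradicts Lemma 2 for small $\kappa$. ∎

### Proof of Proposition 4

Keep the preceding notation, with $t=\tau$. The hypothesis implies $\sigma\le1$ and $\varepsilon\le c\sigma^{1/p}$, so (7) holds. Since $\tau^p\ge\kappa^p(\sigma/\varepsilon)^2$ and $\varepsilon^4\le c\sigma^3$, we also have

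$$\varepsilon^2\le\kappa\sigma\tau^p,\qquad\text{and hence}\qquad\varepsilon\le\kappa\tau^p.$$

The construction of $\bar z$ did not use the value of $\lambda$. The last bound places $\bar z$ on the sheet of the signal directly.

The vector $x_+-x_-$ is normal to $S_-$ at $x_-$. The tangent spaces of $S_+$ at $x_+$ and of $S_-$ at $x_-$ differ by $O(\tau^{p-1})$. So if $\nu$ is a unit vector parallel to $x_+-x_-$, every success $z$ at either signal $x$ satisfies

$$|\langle z-x,\nu\rangle|\le C(\varepsilon\tau^{p-1}+\varepsilon^2+\kappa\sigma)\le C\kappa\sigma .$$

We can name the two signals $x,x'$ so that, for every success $z$ at $x$, some success $z'$ at $x'$ has $\bar R(z')\le\bar R(z)$. Indeed, if one naming fails, some success at $x$ has a smaller penalty than all successes at $x'$, and the other naming works.

Put $\nu=(x'-x)/\Delta$. By (4), choose a success $z$ at $x$ with $\langle g,\nu\rangle\ge\gamma$, and take a corresponding $z'$. We have $z'-z=\Delta\nu+O(\varepsilon)$ and $\|y-z\|\le C\varepsilon$. Whatever $\lambda$ was used for $z$, inequality (3) gives

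$$0\ge\langle y-z,z'-z\rangle\ge\gamma\sigma\Delta-C\kappa\sigma\Delta-C\varepsilon^2\ge(\gamma-C\kappa)\sigma\Delta.$$

This is impossible for small $\kappa$. ∎

### Proof of Lemma 1

The map $w\mapsto w-\pi(w)$ is smooth near $x_0$ and vanishes on $S$. Since $F$ is a coordinate function on $\mathcal N$, the map equals $Fv$ with $v$ smooth. At a point of $S$, its differential along $\mathcal N$ is the orthogonal projection onto the line spanned by $\nabla F$. Thus $v=\nabla F/\|\nabla F\|^2$ on $S$, and smoothness gives the estimate. ∎

### Proof of Lemma 2

The first claim follows from $\|z-z'\|\le\|y-y'\|$. For the second, put $\nu=(x-x')/\Delta$. By (4), choose successes with $\langle g,\nu\rangle\le-\gamma$ and $\langle g',\nu\rangle\ge\gamma$. Then

$$\|y-y'\|^2\le\Delta^2-4\gamma\sigma\Delta+4M^2\sigma^2\le(\Delta-\gamma\sigma)^2.$$

Finally $\Delta\ge\gamma\sigma$, because $M\ge\gamma$. ∎

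### Proof of Proposition 5

Write $R_\mu=\|\cdot\|_F^2+\Psi$. The function $\Psi$ sums $\psi(x)=\phi(x)-x^2/2$ over the entries and the singular values. Note that $\psi$ is constant for $|x|\ge\mu$, and that $\psi(x)\ge\mu|x|/2$ for $|x|\le\mu$.

Put $\bar X=X^\star/(1+2\lambda)$. The objective at $\bar X+H$, minus its value at $\bar X$, is the convex function

$$D(H)=\tfrac{1+2\lambda}2\|H\|_F^2-\langle W,H\rangle+\lambda\big(\Psi(\bar X+H)-\Psi(\bar X)\big).$$

The nonzero entries and singular values of $\bar X$ are at least $2\mu$ in absolute value. Let $\|H\|_F\le\mu$, and write $\delta=\delta(\bar X+H)$. By Weyl's inequality,

$$\Psi(\bar X+H)-\Psi(\bar X)\ge\mu\delta/2,$$

with equality when $\delta=0$. Weyl's inequality also gives $\sigma_{i+r}(H)\le\sigma_i(\bar X+H)$, so $\|H\|_*\le\sqrt{2r}\|H\|_F+\delta$. Therefore

$$D(H)\ge\tfrac12\|H\|_F^2-\theta\|H\|_F+\lambda\mu\delta/4.$$

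This is positive when $\|H\|_F=\mu$. By convexity the minimizer $H$ lies inside that sphere. The inequality $D(H)\le0$ then gives $\|H\|_F\le2\theta$ and $\delta\le2\theta^2/(\lambda\mu)$. Together with $\|\bar X-X^\star\|_F\le2\lambda\|X^\star\|_F$, this proves the two bounds.

For the last claim, let $\bar X+H'$ be a nearest point to $\widehat X$ in $\{\delta=0\}$. This set contains $\bar X$, so $\|H'\|_F\le4\theta\le\mu$. From $D(H)\le D(H')$ we obtain

$$\lambda\mu\delta/2\le(6\theta+\|W\|_F)\|H'-H\|_F\le K(6\theta+\|W\|_F)\,\delta.$$

The condition on $\lambda$ forces $\delta=0$. ∎

### Proof of Corollary 2

For small $\mu$ and $\rho$, all signals in $\mathcal Z$ meet the condition on entries and singular values in Proposition 5. With probability at least $1-\alpha$, we have $\|W\|_F\le C\sigma$. Taking $\lambda=\varepsilon/(4\sup_{X\in\mathcal Z}\|X\|_F)$ gives (i).

For (ii), take $\lambda$ to be a large constant multiple of $\sigma$. It suffices to prove that $\mathrm{dist}_F(X,\{\delta=0\})\le K\delta(X)$ for $X$ near $X_0$.

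Deleting the entries outside the diagonal blocks moves $X$ by at most $\delta(X)$. Each block then has defect $O(\delta(X))$ relative to the corresponding block of $X_0$. So we may treat a single block of rank $r\le2$.

Truncate this block to rank $r$, and write its entries as $\langle A_i,B_j\rangle$, with factors close to full-rank factors of $X_0$. The entries outside the support are $O(\delta(X))$. The vectors $A_i,B_j$ that belong to zero rows or columns of $X_0$ are therefore $O(\delta(X))$, and we set them to zero. This settles $r=1$.

For $r=2$, each remaining zero requires two nonzero plane vectors to be orthogonal. Consider the bipartite graph of these requirements. In each connected component, the lines $\mathbb RA_i$ and $B_j^\perp$ agree up to angles $O(\delta(X))$. Rotating the vectors so that these lines coincide restores every zero, at cost $O(\delta(X))$. ∎
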